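\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Crying Wolf and the Life Expectancy\\ of Accountable Democracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How long can elections both motivate ordinary politicians and stop aspiring autocrats? I answer this question in a repeated version of the model of Li, Raiha, and Shotts. Voters and incumbents are short-lived, and propaganda succeeds unless voters are warned. Warnings are unverifiable and come from one long-lived outlet, which is either mechanically truthful or strategic and malicious, with horizon $T=1/(1-\delta)$. A platform can commit to rules of communication but cannot check facts. If the outlet is malicious, democracy ends almost surely in every equilibrium that maintains accountability in each term. I determine the longest expected lifetime of such an equilibrium as $T\to\infty$. With transparent communication it is of order $T$ when malice is known and of order $T^2/\log T$ when malice is uncertain. With confidential communication it is $e^{(c+o(1))T}$, for an explicit constant $c>0$. The same constant gives the smallest probability, $e^{-(c+o(1))T}$, that democracy ends when the outlet is truthful but might have been malicious. One platform attains both exponents. It gives the outlet a sealed quota of accusations and lets some false ones through.
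\end{abstract}

\noindent A warning that an elected leader means to end democracy is hard to check. If voters act on it, they never learn whether it was true. If they ignore it and it was true, there is no next election. An outlet that enjoys bringing down governments can exploit this, and the way to restrain it is to be prepared to stop listening. But a public that has stopped listening is defenseless against the next autocrat.

Li, Raiha, and Shotts (2022) show what is at stake in a single election. Unless the alternative media is sufficiently reliable, voters cannot both reward good policymaking and remove aspiring autocrats. Either they disregard its warnings, or they heed them and the fear of a false accusation discourages honest effort. The authors suggest that reputation building and intervention by platforms can help, and they leave a dynamic analysis open.

This paper determines how much these two remedies can achieve when facts cannot be checked. I repeat their election with short-lived voters and incumbents, let the malicious outlet choose when to lie, and end the game when an autocrat is re-elected. I take parameters for which voters who hear no warning keep any incumbent praised by the mainstream media, and I consider equilibria with accountability in every term. Democracy's \emph{life expectancy} is its expected number of terms when the outlet is malicious.

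Life expectancy is always finite, but its size depends enormously on the rules of communication. Let $T$ be the outlet's horizon. If the outlet speaks in public and its malice is known, the best life expectancy grows linearly in $T$. If it has a reputation to protect, the best rate is $T^2/\log T$. If a platform can communicate with it in confidence, the best rate is exponential, and I find the exponent over all platforms. The exponent depends on how often autocrats arise, how often incumbents are praised, and the smaller of the two reliability thresholds of the static model.

The platform that attains this exponent leaves the whole electoral record in view. It keeps an account of the outlet's accusations and conceals only the outlet's private dealings with that account. From time to time it randomizes the balance in a particular way. The outlet can then use up a known quota of accusations and denounce every real autocrat, while its reports look to the public like independent coin flips.

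The analysis connects dynamic models of accountability and backsliding (Svolik 2013; Luo and Przeworski 2023; Gratton and Lee 2024; Kartik, Lipnowski, and Pei 2025) with the study of repeated communication that begins with Sobel (1985). The closest results are in the second literature. Fudenberg, Kreps, and Maskin (1990) bound the payoff of a long-lived player who must randomize unobserved, and my linear benchmark applies their argument. Kuvalekar, Lipnowski, and Ramos (2022) characterize repeated cheap talk without feedback. Pei (2023) shows how persistent private information helps a sender when past states are observed. Best and Quigley (2024) restore commitment payoffs through coarse records of past accuracy. The ``coin and cup'' in their earlier working paper, a random draw shown first to the sender, is a precursor of my sealed lottery. Jain (2026) obtains commitment payoffs without feedback by means of quotas, in approximate equilibrium. Quotas go back to Jackson and Sonnenschein (2007), and the account I use is a discounted quota in the sense of Frankel (2016).

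These results concern payoffs, which in the patient limit do not distinguish a relationship lasting $T^2$ terms from one lasting $e^{cT}$. Cripps, Mailath, and Samuelson (2004) show that reputations under imperfect monitoring are temporary, and Ekmekci (2011) sustains them by hiding the past. To my knowledge, the matching bounds on duration in Theorems 1 and 2, and the lottery that achieves the exponential bound with a public record and exact incentives, are new.

\section*{Model Setup}

Each term $t=0,1,\dots$ has a new incumbent (she) and a new voter (he). Independently across terms, the incumbent is \emph{subversive} with probability $\sigma\in(0,1)$ and \emph{regular} otherwise. A regular incumbent is competent with probability $\pi\in(0,1)$. A competent incumbent can exert hidden effort at cost $k$. The mainstream media publicly praises or criticizes the incumbent. It praises her with probability $q\in(\frac12,1)$ if she exerts effort, with probability $\frac12$ if she is any other regular incumbent, and with probability one if she is subversive.

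The incumbent receives $1$ if retained. The voter receives $1$, $0$, or $-s<0$ from retaining a competent, incompetent, or subversive incumbent, and $U_C$ from removing her. This is the election of Li, Raiha, and Shotts, with their symmetric policy choice summarized by praise or criticism. If a subversive incumbent is retained, democracy ends. Let $\tau\le\infty$ be the number of terms played.

One alternative outlet lives throughout. After praise, it learns whether the incumbent is subversive and makes a report.\footnote{Criticism already proves that the incumbent is regular. In the static model the two media speak simultaneously, which is immaterial for a nonstrategic outlet. Here the order matters: an outlet forced to speak first could be exposed by accusing someone whom the mainstream media then criticizes.} With probability $1-\phi$ the outlet is \emph{truthful}: it reports $S$ about subversive incumbents and $NS$ about regular ones. With probability $\phi\in(0,1]$ it is \emph{malicious} and reports strategically. A malicious outlet receives $1$ whenever an incumbent is removed, receives nothing after democracy ends, and has discount factor $\delta\in(0,1)$. Its \emph{horizon} is $T=1/(1-\delta)$. I write $\PP_0$ and $\PP_1$ for probabilities conditional on a truthful and a malicious outlet, and call $\E_1\tau$ the \emph{life expectancy}.

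Communication passes through a \emph{platform}, which commits to a possibly random, history-dependent rule. At the start of a term it may send public or private messages to anyone, and it may publicly \emph{silence} the outlet, in which case no report is made. Otherwise, after praise, it receives the report and sends a message to the voter. All message sets are finite, and reports other than $S$ and $NS$ may be allowed. Everyone observes the \emph{electoral record}: past mainstream verdicts, election results, and the survival of democracy. There is no other information about past incumbents, and the platform cannot check a report.

A platform is \emph{transparent} if all its messages are public and its only response to a report is to publish it verbatim. Unmoderated public speech is a special case.

An equilibrium is \emph{accountable} if, in every term on the path of play, competent incumbents exert effort and criticized incumbents are removed. The bounds on what can be achieved apply to all accountable Bayes--Nash equilibria. The equilibria I construct are perfect Bayesian. Asymptotic statements refer to $T\to\infty$ with all other parameters fixed, and constants may depend on those parameters.

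\section*{Baseline}

Let $l=\sigma/(1-\sigma)$. I assume throughout that accountability is possible without the outlet:
\begin{equation}\label{assume}
0<k<q-\tfrac12,\qquad
\frac{\pi(1-q)}{\pi(1-q)+(1-\pi)/2}\le U_C<\frac{\pi q-sl}{\pi q+(1-\pi)/2+l}.
\end{equation}
If the outlet is silenced, there is then an accountable equilibrium in which exactly the praised incumbents are retained. It lasts $1/\sigma$ terms on average.

The two thresholds of Li, Raiha, and Shotts are
\[
\phi_e=1-\frac{k}{q-1/2},\qquad
\phi_v=\frac{(s+U_C)\,l}{\pi q(1-U_C)-(1-\pi)U_C/2}.
\]
Both lie in $(0,1)$ by \eqref{assume}. Let $\phi^*=\min\{\phi_e,\phi_v\}$. Their calculation extends to any platform.

\begin{lemma}\label{stage}
In an accountable equilibrium, condition on any on-path electoral record or public history at the start of a term, and on a praised regular incumbent. She is removed with probability at most $\phi^*$. With probability at least $1-\phi_v$, the voter strictly prefers to retain her.

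Conversely, suppose that, given public information, subversive incumbents are always accused and praised regular ones are accused with probability at most $\phi^*$. If the voter and incumbent receive no other messages, then effort and the rule ``retain if and only if praised and not accused'' are mutual best replies.
\end{lemma}

\begin{proof}
Let $\mu_R(i)$ and $\mu_S(i)$ be the probabilities that the voter has information $i$, given a praised regular or a subversive incumbent. His gain from retention is a positive multiple of $\mu_R(i)-\phi_v\mu_S(i)$. So the information sets at which removal is optimal have $\mu_R$-probability at most $\phi_v$. An incumbent who expects removal with probability $a$ after praise gains $(q-\frac12)(1-a)-k$ from effort, which is nonnegative exactly when $a\le\phi_e$. Averaging over her information completes the first part. The same comparisons give the converse, and \eqref{assume} makes removal after criticism optimal.
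\end{proof}

Under accountability, the probability of praise and the share of subversives among praised incumbents are
\[
\rho=\sigma+(1-\sigma)\Big(\pi q+\frac{1-\pi}{2}\Big)<1,\qquad p=\frac{\sigma}{\rho}.
\]
Repetition improves on the baseline because even a malicious outlet has a stake in future elections. The platform can make it truthful by attaching a small risk of permanent silencing to every accusation. In two benchmark cases, nothing does appreciably better.

\begin{proposition}\label{linear}
The supremum of life expectancy over accountable equilibria is $(1-\rho)T/\sigma+O(1)$ in each of these cases:
\begin{enumerate}
\item[(i)] $\phi=1$ and platforms are transparent;
\item[(ii)] $\phi\in(0,1]$ and platforms are arbitrary, but no praised regular incumbent is ever removed on the path of play.
\end{enumerate}
\end{proposition}

\noindent This and all remaining proofs are in the appendix.

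\section*{Alternative Media}

\paragraph{Reputation}
Doubt about the outlet's intentions changes the order of magnitude.

\begin{theorem}\label{transparent}
Assume \eqref{assume} and fix $\phi\in(0,1)$. The supremum of life expectancy over transparent platforms and their accountable equilibria is $\Theta(T^2/\log T)$. In particular, every accountable equilibrium with unmoderated public speech has life expectancy $O(T^2/\log T)$.
\end{theorem}

An outlet that might be truthful can be rewarded for restraint with the opportunity to lie later. These rewards can form a reserve against which accusations are charged, so that an accusation need not put democracy at risk. The reserve must be of order $\sqrt{T\log T}$ to absorb chance clusters of real autocrats. Interest on it is paid in false accusations, at a rate of order $\sqrt{\log T/T}$ per term. Voters notice the excess, and their log odds of malice rise by order $\log T/T$ per term. Once the log odds are of order $T$, regaining trust would take too long for the reward to be worth much. Dividing $T$ by $\log T/T$ gives the rate.

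\paragraph{Confidentiality}
Now allow every platform. Let $K(x)=\log(1-p+pe^x)$. The ratio $K(x)/x$ increases from $p$ to $1$ on $(0,\infty)$, with positive derivative. For $u\in(p,1)$ let $\theta(u)>0$ solve $K(\theta)=u\theta$, and define
\begin{equation}\label{rate}
I(u)=u\,\theta(u)-\int_0^{\theta(u)}\frac{K(x)}{x}\,dx>0,\qquad
u^*=p+(1-p)\phi^*,\qquad c=\rho\,I(u^*).
\end{equation}
By Lemma \ref{stage}, $u^*$ is the largest removal rate for praised incumbents that is consistent with accountability.

\begin{theorem}\label{main}
Assume \eqref{assume} and fix $\phi\in(0,1]$. The statements about $\PP_0$ are for $\phi<1$.
\begin{enumerate}
\item[(a)] For every $\delta$, every accountable equilibrium of every platform has $\E_1\tau<\infty$ and $\PP_0(\tau<\infty)>0$.
\item[(b)] There is a constant $C$ such that, for all large $T$, every accountable equilibrium of every platform has
\[
\E_1\tau\le e^{cT+C\sqrt{T\log T}},\qquad \PP_0(\tau<\infty)\ge e^{-cT-C\sqrt{T\log T}}.
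\]
\item[(c)] There is a constant $C$ such that, for all large $T$, some platform has an accountable equilibrium with
\[
\E_1\tau\ge e^{cT-C\sqrt T},\qquad \PP_0(\tau<\infty)\le e^{-cT+C\sqrt T}.
\]
This platform does not depend on $\phi$. Until it silences the outlet for good, it always publishes whether the outlet accused the incumbent.
\end{enumerate}
\end{theorem}

The idea behind (b) is that, with probability about $e^{-cT}$, real autocrats make up a discounted share greater than $u^*$ of praised incumbents. A malicious outlet can always pretend that such a cluster is under way. If all its warnings were then heeded, it would obtain more removals than accountability allows. So some real clusters must go unheeded.

For (c), the platform gives the outlet an account worth almost that maximal number of removals. Each accusation costs one unit, the balance earns interest, and an overdraft brings a risk of silencing. The outlet is indifferent about when to spend, so it is willing to lie only when its balance is high. The difficulty is that a high balance must be spent down for certain, or it could grow beyond anything the platform can honor. Yet no incumbent or voter can ever expect a false accusation with probability above $\phi^*$.

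The sealed quota resolves this. The platform simulates a block of independent accusations with rate $u^*$, computes their discounted total, subtracts exponential noise, and tells the outlet only the result. The outlet generates its reports from the conditional distribution of the simulated block given that number. It therefore meets its quota for certain, and the public sees independent draws. The noise, an idea adapted from differential privacy (Dwork et al.\ 2006), ensures that the conditional probability of an accusation never falls below $p$. This leaves room to accuse every real autocrat.

\section*{Implications}

\paragraph{The price of accountability}
The conflict identified by Li, Raiha, and Shotts survives both reputation and platform design. It is a conflict between two goals, since survival alone can be easy. If $U_C\ge\pi$, which \eqref{assume} permits when $\sigma$ is small, there is an equilibrium in which nobody exerts effort, every incumbent is removed, and democracy lasts forever. Formula \eqref{rate} measures the conflict. Because $I'(u)=\theta(u)>0$, the exponent is strictly increasing in $\phi^*$. When $\phi_e<\phi_v$, any fixed increase in the cost of effort within \eqref{assume} reduces the best life expectancy by a factor exponential in $T$.

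\paragraph{Tolerance of fake news}
Strong moderation is attractive when false material can be identified. When it cannot, tolerated falsehoods are what pays for true warnings. Suppose the probability of removing a praised regular incumbent is capped at $\alpha\in(0,\phi^*]$ after every electoral record. The proof of Theorem \ref{main} uses $\phi^*$ only as such a cap, so the best exponent becomes $\rho I(p+(1-p)\alpha)$. It falls as the cap tightens. At $\alpha=0$, Proposition \ref{linear} shows that life expectancy is only linear.

\paragraph{Transparency of platforms}
Requiring a platform to conduct all its dealings with the outlet in public reduces the best life expectancy from exponential to less than quadratic. Requiring it to publish every accusation made by an outlet that it has not silenced costs nothing in the exponent.

These conclusions concern the best equilibria for a patient outlet. The constructions rely on the malicious outlet's willingness to randomize when indifferent and on the platform's commitment to silence it. I have not treated competing outlets, independent fact-checking, or a strategic truthful type.

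\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Best, James, and Daniel Quigley. 2024. ``Persuasion for the Long Run.'' \emph{Journal of Political Economy} 132:1740--1791. Working paper version, January 2017.

Cripps, Martin, George Mailath, and Larry Samuelson. 2004. ``Imperfect Monitoring and Impermanent Reputations.'' \emph{Econometrica} 72:407--432.

Dwork, Cynthia, Frank McSherry, Kobbi Nissim, and Adam Smith. 2006. ``Calibrating Noise to Sensitivity in Private Data Analysis.'' \emph{Theory of Cryptography Conference}, 265--284.

Ekmekci, Mehmet. 2011. ``Sustainable Reputations with Rating Systems.'' \emph{Journal of Economic Theory} 146:479--503.

Frankel, Alexander. 2016. ``Discounted Quotas.'' \emph{Journal of Economic Theory} 166:396--444.

Fudenberg, Drew, David Kreps, and Eric Maskin. 1990. ``Repeated Games with Long-Run and Short-Run Players.'' \emph{Review of Economic Studies} 57:555--573.

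Gossner, Olivier. 2011. ``Simple Bounds on the Value of a Reputation.'' \emph{Econometrica} 79:1627--1641.

Gratton, Gabriele, and Barton E. Lee. 2024. ``Liberty, Security, and Accountability: The Rise and Fall of Illiberal Democracies.'' \emph{Review of Economic Studies} 91:340--371.

Jackson, Matthew, and Hugo Sonnenschein. 2007. ``Overcoming Incentive Constraints by Linking Decisions.'' \emph{Econometrica} 75:241--257.

Jain, Atulya. 2026. ``Dynamic Cheap Talk without Feedback.'' arXiv:2604.26443.

Kartik, Navin, Elliot Lipnowski, and Harry Pei. 2025. ``Replacement and Reputation.'' arXiv:2512.13351.

Kuvalekar, Aditya, Elliot Lipnowski, and Jo\~ao Ramos. 2022. ``Goodwill in Communication.'' \emph{Journal of Economic Theory} 203:105467.

Li, Anqi, Davin Raiha, and Kenneth W. Shotts. 2022. ``Propaganda, Alternative Media, and Accountability in Fragile Democracies.'' \emph{Journal of Politics} 84:1214--1219. arXiv:1909.11836.

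Luo, Zhaotian, and Adam Przeworski. 2023. ``Democracy and Its Vulnerabilities: Dynamics of Democratic Backsliding.'' \emph{Quarterly Journal of Political Science} 18:105--130.

Pei, Harry. 2023. ``Repeated Communication with Private Lying Costs.'' \emph{Journal of Economic Theory} 210:105668.

Sobel, Joel. 1985. ``A Theory of Credibility.'' \emph{Review of Economic Studies} 52:557--573.

Svolik, Milan W. 2013. ``Learning to Love Democracy: Electoral Accountability and the Success of Democracy.'' \emph{American Journal of Political Science} 57:685--702.
\par}

\section*{Appendix}

Let $R_t$ indicate removal in term $t$, with $R_t=0$ after democracy ends. Except in Lemma \ref{mimic} and the argument for Theorem \ref{main}(a), $T$ is taken to be large.

\subsection*{Preliminaries}

\paragraph{Incentives}
At any on-path history, the malicious outlet's expected payoffs on learning that the praised incumbent is subversive or regular satisfy
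\begin{equation}\label{ic}
V^{S}\le V^{R}.
\end{equation}
Indeed, facing a regular incumbent it can behave, now and later, as though she were subversive. If she is removed, nobody can tell the difference. If she is retained, it receives a nonnegative continuation payoff instead of zero.

Under a transparent platform, the outlet's private history affects neither payoffs nor anyone else's behavior. Its on-path continuation payoff is then a function of the public history alone.

\paragraph{Learning}
The next lemma is the entropy argument of Gossner (2011).

\begin{lemma}\label{entropy}
Let $\widetilde\PP=\epsilon\PP_1+(1-\epsilon)\PP_0$ with $\epsilon\in(0,1]$. For a sequence of finite-valued observations, let $d_t$ be the total variation distance between the laws of observation $t$ under $\PP_1$ and $\widetilde\PP$, given the earlier observations. Then $\sum_t\E_1d_t^2\le\frac12\log(1/\epsilon)$.
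\end{lemma}

\begin{proof}
Since $\widetilde\PP\ge\epsilon\PP_1$, the relative entropy of any initial segment is at most $\log(1/\epsilon)$. Apply the chain rule and Pinsker's inequality.
\end{proof}

\paragraph{Accounts}
Let $N=1+\rho(T-1)$ and $\beta=1-1/N=\delta\rho/(1-\delta+\delta\rho)$. Define
\[
V(A)=(1-\rho)T+\frac{\beta A}{\delta},\qquad
V_{\rm sil}=\frac{1-\rho}{1-\delta(1-\sigma)}\le\frac1\sigma .
\]
The second quantity is the malicious outlet's payoff when it is permanently silenced.

An \emph{account platform} keeps a balance $A\ge0$ and publishes whether each report is an accusation ($o=1$) or not ($o=0$). Criticism leaves the balance unchanged. A report changes it to $A'=(A-o)/\beta$. If $A'<0$, the platform randomizes between permanent silencing and a reset to zero, with probabilities that make the average of $V_{\rm sil}$ and $V(0)$ equal to $V(A')$. Both probabilities are positive, because $V(0)>V(A')\ge(1-\rho)T-1/\delta>V_{\rm sil}$. The platform also silences the outlet permanently if a voter departs from the rule in Lemma \ref{stage}. At the start of a term it may add to the balance a mean-zero lottery that leaves it nonnegative. The outlet always knows the balance.

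\begin{lemma}\label{account}
Suppose a strategy for the malicious outlet accuses every subversive incumbent and keeps the balance bounded. Suppose also that, averaging over both types of outlet, every finite sequence of published reports has positive probability, and a praised regular incumbent is accused with probability at most $\phi^*$ after each public history. Then this behavior is part of an accountable equilibrium in which democracy cannot end before the outlet is silenced.
\end{lemma}

\begin{proof}
Voters and incumbents follow Lemma \ref{stage} before silencing and the baseline equilibrium afterwards. The outlet is silenced at every off-path public history, so beliefs about it there are irrelevant. Since $\beta(1-\rho)+\rho=\beta/\delta$, for both values of $o$ we have
\[
V(A)=(1-\rho)\big[1+\delta V(A)\big]+\rho\big[o+\delta V((A-o)/\beta)\big].
\]
Lotteries preserve expected values, and sparing a subversive yields zero. Values are nonnegative, so iterating this identity bounds the payoff of every strategy by $V(A)$. The given strategy attains the bound because its balance is bounded. After a deviation of its own, the outlet plays any best reply.
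\end{proof}

Let $Z=\sum_{j\ge0}\beta^j\xi_j$, where the $\xi_j$ are independent Bernoulli$(p)$. Truthful reports without lotteries overdraw a balance $A$ with probability $\PP(Z>A)$. For $\theta>0$, comparison with an integral gives
\[
\log\E e^{\theta Z}=\sum_jK(\theta\beta^j)\le\theta+N\int_0^\theta\frac{K(x)}x\,dx .
\]
Hence, for $u\in(p,1)$ and $y\ge0$,
\begin{equation}\label{chernoff}
\PP(Z\ge uN-y)\le\exp\{-NI(u)+\theta(u)(y+1)\}.
\end{equation}
The same comparison shows that, for $G(x)=K(x)$ or $G(x)=xK'(x)$ and bounded $\theta$,
\begin{equation}\label{riemann}
\sum_{j\ge0}G(\theta\delta^j)=T\int_0^\theta\frac{G(x)}x\,dx+O(1).
\end{equation}
The terms with $j\ge T\log T$ contribute $O(1)$. The formula also holds with $(\beta,N)$ in place of $(\delta,T)$.

\subsection*{Proof of Proposition \ref{linear}}

Let $M$ be the supremum of the malicious outlet's on-path continuation payoffs at the start of a term. In case (ii), clearly $V^R\le\delta M$. In case (i) the same holds because, by Lemma \ref{stage}, either silencing or some optimal report leads to certain retention. By \eqref{ic}, $M\le1-\rho+\delta M$, so $M\le(1-\rho)T$.

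Let $V_t$ be the continuation payoff at term $t$, equal to zero after democracy ends. Then
\[
\E_1V_t-\E_1V_{t+1}=\E_1R_t-\E_1V_{t+1}/T\ge\sigma\PP_1(\tau>t)-\PP_1(\tau=t+1).
\]
Summing gives $\sigma\E_1\tau\le(1-\rho)T+1$.

For the lower bound, use an account with balance zero and no lotteries, and let the outlet report truthfully. Lemma \ref{account} applies, the platform is transparent, and no praised regular incumbent is removed. Each term leads to silencing with probability $\sigma/[\delta((1-\rho)T-V_{\rm sil})]$. Thus $\E_1\tau\ge(1-\rho)T/\sigma-O(1)$. \qed

\subsection*{Proof of Theorem \ref{transparent}: upper bound}

Consider public histories of positive $\PP_1$-probability, taken just after the platform's opening announcement in a term. At such a history let $z$ be the posterior log odds of malice. Under $\PP_1$, let $a$ be the removal probability of a praised regular incumbent and $b$ the probability that democracy ends in this term. Let $Y$ be the malicious outlet's continuation payoff minus $(1-\rho+\sigma)T$, and let $Y'$ be its value in the next term. Continuation payoffs are zero after democracy ends, so always $|Y|\le T$. The payoff recursion gives
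\begin{equation}\label{drift}
\E_1[Y'-Y\mid\text{history}]=\frac{Y/T+b-(\rho-\sigma)a}{\delta}.
\end{equation}
Sums over $t$ below run over the terms played. Note that $\E_1\sum_tb_t\le1$.

\paragraph{Step 1: a bad reputation limits the outlet's payoff}
Fix $\phi_1\in(\phi_v,1)$ and let $z_1$ be its log odds. Put $a_1=\phi_v/\phi_1<1$ and $\kappa=-\log(1-a_1)$. Suppose $z\ge z_1$ and the outlet is not silenced. By Lemma \ref{stage}, a malicious outlet facing a regular incumbent sends, with probability at least $1-a_1$, a report that leads to certain retention. In particular $a\le a_1$. If it uses such a report other than $NS$, the survival of democracy then proves its malice. Otherwise it sends $NS$ with probability at least $1-a_1$. Either way, some optimal report leads to certain retention and to log odds of at least $z-\kappa$. If the outlet is silenced, $a=0$ and the log odds do not change. Criticism does not change them either.

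Let $M(z)\le T$ be the supremum of continuation payoffs at histories with log odds at least $z$, or zero if there are none. By \eqref{ic}, $M(z)\le1-\rho+\delta M(z-\kappa)$ for $z\ge z_1$. Hence $M(z_1+n\kappa)\le(1-\rho)T+\delta^nT$. With $\bar z=z_1+\kappa\lceil T\log(1/\sigma)\rceil$, we obtain
\begin{equation}\label{zbar}
Y>0\ \text{ or }\ a>a_1\quad\Longrightarrow\quad z<\bar z .
\end{equation}

\paragraph{Step 2: lies use up reputation}
When $z<\infty$, the laws of the term's public outcome under $\PP_0$ and $\PP_1$ are at total variation distance at least $(\rho-\sigma)(1-\phi_v)a$. This is trivial if the outlet is silenced. If $NS$ leads to certain retention, the event ``praise, retention, and survival'' has probabilities $\rho-\sigma$ and $(\rho-\sigma)(1-a)$. If not, consider the event that a report leading to certain retention is sent and democracy survives. It has $\PP_0$-probability zero and, by Lemma \ref{stage}, $\PP_1$-probability at least $(\rho-\sigma)(1-\phi_v)$.

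Apply Lemma \ref{entropy} to the public history, with $\epsilon/(1-\epsilon)=e^{-\bar z}\phi/(1-\phi)$. Then $\log(1/\epsilon)=O(T)$. When $z<\bar z$, the posterior under $\widetilde\PP$ puts at least one half on the truthful type, so $d_t$ is at least half the distance just bounded. Therefore
\begin{equation}\label{budget}
\E_1\sum_ta_t^2\,\one\{z_t<\bar z\}=O(T).
\end{equation}

Let $\gamma=(1-a_1)/2$. Call a term \emph{ordinary} if $a\le a_1$ and $b\le\sigma\gamma$. By \eqref{zbar}, \eqref{budget}, and $\E_1\sum_tb_t\le1$, the expected number of other terms is $O(T)$. Let $y_R$ and $y_S$ be the expectations of $Y'$ given a praised regular and a subversive incumbent. In an ordinary term, \eqref{ic} gives
\begin{equation}\label{gap}
\delta(y_R-y_S)=(V^R-a)-(V^S-1+b/\sigma)\ge\gamma .
\end{equation}

\paragraph{Step 3: counting ordinary terms}
Set
\[
\eta=\sqrt{\frac{\log T}{T}},\quad \varepsilon=\frac{\gamma^2\min\{\sigma,\rho-\sigma\}}{64},\quad y_1=\varepsilon\eta T,\quad
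w(y)=\frac{\varepsilon\eta}{8}\,e^{\eta(y_1-\max\{y,-y_1\})}.
\]
Then $0<w\le\varepsilon\eta T^{2\varepsilon}/8\le1$. Let $f_1(y)=y^2/(2T)$, let $f_2$ be an antiderivative of $-w$, and let $f=f_1+f_2$. Both parts are convex, and $|f'|\le2$ on $[-T,T]$. Write $\Delta f$ for the conditional expectation of $f(Y')-f(Y)$. Convexity, \eqref{drift}, and $\delta\ge\frac12$ give
\[
\Delta f_1\ge\frac{Y^2}{2T^2}-2b-a^2\one\{Y>0\},\qquad
\Delta f_2\ge-\frac{2w(Y)Y_+}{T}-2b .
\]

In an ordinary term with $Y\ge-y_1/2$, the second bound improves by $4\varepsilon\eta w(Y)$. To see this, let $\bar y$ be the conditional mean of $Y'$, so that $|\bar y-Y|\le4$. By \eqref{gap}, one of $y_R,y_S$ is at least $\gamma/2$ away from $\bar y$. Within $\gamma/2$ of $\bar y$ we have $f_2''\ge\eta w(Y)e^{-5\eta}\ge\eta w(Y)/2$. Apply Jensen's inequality separately to criticized, praised regular, and subversive incumbents. It shows that the conditional mean of $f_2(Y')$ exceeds $f_2(\bar y)$ by at least
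\[
\min\{\sigma,\rho-\sigma\}\cdot\frac{\gamma^2}{8}\cdot\frac{\eta w(Y)}2=4\varepsilon\eta w(Y).
\]

Let $J=\Delta f+4b+a^2\one\{Y>0\}$. In every term $J\ge-2$. In an ordinary term there are three cases.
\begin{itemize}
\item If $Y<-y_1/2$, then $J\ge Y^2/(2T^2)\ge\varepsilon^2\eta^2/8$.
\item If $-y_1/2\le Y\le y_1$, then $J\ge2\varepsilon\eta w(Y)\ge\varepsilon^2\eta^2/4$.
\item If $Y>y_1$, then $2w(Y)\le Y/(4T)$, so $J\ge Y^2/(4T^2)\ge\varepsilon^2\eta^2/4$.
\end{itemize}
The expected sum of $J$ up to any fixed date is $O(T)$: the changes in $f$ telescope to at most $4T$, and \eqref{zbar} and \eqref{budget} bound the last term of $J$. So the expected number of ordinary terms is $O(T/\eta^2)=O(T^2/\log T)$. \qed

\subsection*{Proof of Theorem \ref{transparent}: lower bound}

Let $F(x)=\PP(Z\ge x)$. Then $F=1$ on $(-\infty,0]$, $F(x)>0$ exactly when $x<N$, and
\begin{equation}\label{harmonic}
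F(A)=pF((A-1)/\beta)+(1-p)F(A/\beta).
\end{equation}

\begin{lemma}\label{tail}
There is $u_1\in(p,1)$ such that, for large $N$, $F(x-2)\le(u^*/p)F(x)$ for all $x\le u_1N$. Moreover, $F(pN+o(N))\ge e^{-o(N)}$.
\end{lemma}

\begin{proof}
Choose $L>6$ with $9e/(L-6)\le u^*/p-1$. Let $\theta_1=1/(L+2)$ and choose $u_1\in(p,K(\theta_1)/\theta_1)$. For $\theta\in[0,\theta_1]$, let $\PP^\theta$ have density $e^{\theta Z}/\E e^{\theta Z}$. Under $\PP^\theta$ the $\xi_j$ are independent Bernoulli$(K'(\theta\beta^j))$, and the standard deviation $\nu$ of $Z$ is of order $\sqrt N$, uniformly in $\theta$. The centered summands are bounded by one. So, by the Berry--Esseen theorem, the distribution function of $Z$ is within $1/\nu$ of the normal one with the same mean and variance.

For $x<pN$, take $\theta=0$. Then $F(x)\ge\frac12-1/\nu$ and $F(x-2)-F(x)\le3/\nu$, which suffices. For $x\in[pN,u_1N]$, \eqref{riemann} and continuity provide $\theta\in[0,\theta_1]$ under which $Z$ has mean $x$. Then
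\[
\PP^\theta(x-2\le Z<x)\le3/\nu,\qquad \PP^\theta(x\le Z\le x+L)\ge(L/3-2)/\nu .
\]
The density varies by a factor of at most $e$ on $[x-2,x+L]$. Hence $F(x-2)/F(x)-1\le9e/(L-6)$. Finally, $\E e^{\theta Z}\ge e^{\theta pN}$ gives $F(x)\ge e^{-\theta(x-pN+L)}(L/3-2)/\nu$, which proves the second claim.
\end{proof}

Let $y=5\sqrt{N\log N}$ and $c_1=I(u_1)$. Use the transparent account platform with reports $S$ and $NS$, no lotteries, and opening balance $pN+y$. I describe the malicious strategy by its total probability $u\in[p,1]$ of accusing a praised incumbent. This means that it accuses every subversive, and each regular incumbent with probability $(u-p)/(1-p)$. The posterior odds of malice, $\Omega$, are multiplied by $u/p$ after an accusation and by $(1-u)/(1-p)$ otherwise.

\paragraph{First phase}
Let $x=A-pN-y$. As long as $|x|\le y/2$ and $\Omega\le e^{c_1N/2}$, the outlet uses
\[
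u=p+\frac{y+2x}{N}\in\Big[p,\;p+\frac{2y}{N}\Big]\subset[p,u^*].
\]
Indexing by praised terms, we have
\[
x_{n+1}=\Big(1-\frac1{N-1}\Big)x_n+\frac{u_n-o_n}{\beta},\qquad x_0=0 .
\]
The last term is a martingale difference with conditional range at most $2$. Set it to zero after the phase ends. The Azuma--Hoeffding inequality then gives, for each $n$,
\[
\PP_1(|x_n|>y/2)\le2e^{-y^2/(8N)}=2N^{-25/8}.
\]
During the phase, the conditional mean of $\Omega_{n+1}/\Omega_n$ under $\PP_1$ is
\[
1+\frac{(u_n-p)^2}{p(1-p)}\le1+\frac{C_1\log N}{N},\qquad C_1=\frac{100}{p(1-p)}.
\]
Let $n^*=\lfloor c_1N^2/(4C_1\log N)\rfloor$. By the maximal inequality for nonnegative supermartingales, the odds end the phase within $n^*$ reports with probability at most $\Omega_0e^{-c_1N/4}$. Together with a union bound for $x_n$, this shows that the phase lasts at least $n^*$ reports with probability $1-o(1)$. The balance is positive throughout the phase, so $\E_1\tau\ge(1-o(1))n^*$, which has the required order.

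\paragraph{Second phase}
It remains to complete the strategy so that Lemma \ref{account} applies. After the first phase the outlet permanently uses
\[
u(A)=\frac{pF((A-1)/\beta)}{F(A)}.
\]
This is a Doob transform: the outlet behaves like a truthful one conditioned on exhausting its account. For $0\le A<N$ we have $A-2\le(A-1)/\beta\le A$, so $u(A)\in[p,1]$ by \eqref{harmonic}. Also by \eqref{harmonic}, each report multiplies $\Omega$ by $F(A')/F(A)$, and the malicious outlet never reaches a balance where $F$ vanishes. Its balance therefore stays below $N$. A reset changes neither $F$ nor $\Omega$, so $\Omega/F(A)$ is constant in this phase.

The phase begins with $\Omega\le e^{c_1N/2}/p$ and $A=pN+o(N)$. By Lemma \ref{tail}, the constant is at most $e^{c_1N/2+o(N)}$. If $A\le u_1N$, Lemma \ref{tail} gives $u(A)\le u^*$. If $A>u_1N$, then \eqref{chernoff} gives $\Omega\le e^{-c_1N/2+o(N)}\le\phi^*$. In both cases the public probability of accusing a praised regular incumbent is at most $\phi^*$. The truthful type gives every report sequence positive probability, so Lemma \ref{account} applies. \qed

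\subsection*{Proof of Theorem \ref{main}(a) and (b)}

Fix any platform and accountable equilibrium. Let $h$ denote an electoral record at the start of a term $t$, with positive $\PP_1$-probability, at which democracy survives. Let
\[
v(h)=\E_1\Big[\sum_{j\ge0}\delta^jR_{t+j}\,\Big|\,h\Big],\qquad v^*=1-\rho+\rho u^*<1 .
\]

\paragraph{Step 1: the outlet's payoff is seldom much above $v^*T$}
By Lemma \ref{stage}, the removal probability given the record, averaged over both types of outlet, is at most $v^*$. Apply Lemma \ref{entropy} to the record with $\epsilon=\phi$. The removal probability under $\PP_1$ is then at most $v^*+d_t$, so by Cauchy--Schwarz
\[
(v(h)-v^*T)_+^2\le T\sum_{j\ge0}\delta^j\,\E_1[d_{t+j}^2\mid h].
\]
At the initial record this gives
\begin{equation}\label{initial}
v(\emptyset)\le v^*T+\sqrt{T\log(1/\phi)/2}.
\end{equation}
Summing over $t$ shows that, for $g>0$, the expected number of terms with $v(h)>v^*T+g$ is at most $T^2\log(1/\phi)/(2g^2)$.

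Suppose that $\PP_1(\tau\le t+n\mid h)\ge\chi>0$ whenever $v(h)\le v^*T+g$. Since $\sum_t\PP_1(t<\tau\le t+n)\le n$, it follows that
\begin{equation}\label{count}
\E_1\tau\le\frac n\chi+\frac{T^2\log(1/\phi)}{2g^2}.
\end{equation}

\paragraph{Step 2: imitating a cluster of autocrats}
Let $\PP$ be either $\PP_1(\cdot\mid h)$ or, when $\phi<1$ and $h=\emptyset$, the measure $\PP_0$. Classify incumbents as criticized, praised regular, or subversive. Under $\PP$, the classes in terms $t,\dots,t+n-1$ are independent, with probabilities $1-\rho$, $\rho(1-p)$, and $\rho p$. If democracy ends earlier, complete the sequence with independent draws.

Given numbers $p_j\in[p,1]$, let $\Lambda$ be the likelihood ratio that changes the probabilities in term $t+j$ to $1-\rho$, $\rho(1-p_j)$, and $\rho p_j$. Define $\QQ$ by $d\QQ=\Lambda\,d\PP$, and let $\mathcal C=\{\tau\le t+n\}$.

\begin{lemma}\label{mimic}
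For every $\delta$,
\[
v(h)\ge\sum_{j<n}\delta^j(1-\rho+\rho p_j)-T\,\QQ(\mathcal C).
\]
\end{lemma}

\begin{proof}
Consider the following deviation after $h$. In term $t+j$ the malicious outlet labels every subversive incumbent as subversive. It also gives that label to a praised regular incumbent with probability $(p_j-p)/(1-p)$. It then follows the strategy of the type defining $\PP$, treating the labels as its observations.

No other player observes anything that distinguishes labels from true types until a labeled incumbent is retained. Up to that point, induction on terms shows that messages, labels, and votes have law $\QQ$. In the induction, $\QQ\ll\PP$ ensures that the other players remain at on-path information sets, so effort continues and criticized incumbents are removed. Thus, outside an event of probability $\QQ(\mathcal C)$, all criticized and all labeled incumbents in the $n$ terms are removed. Their discounted number has the stated sum as its mean and never exceeds $T$. The deviation cannot be profitable, which proves the inequality.
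\end{proof}

\paragraph{Part (a)}
Take $p_j=1$ and $g=(1-v^*)T/2$, and choose $n$ with $\delta^n\le(1-v^*)/4$. If $v(h)\le v^*T+g$, Lemma \ref{mimic} gives $\QQ(\mathcal C)\ge(1-v^*)/4$. Since $\Lambda\le p^{-n}$, we have $\PP(\mathcal C)\ge p^n(1-v^*)/4$. So $\E_1\tau<\infty$ by \eqref{count}.

If $\PP_0(\tau<\infty)=0$, apply the lemma with $\PP=\PP_0$ and $p_j=1$, and let $n\to\infty$. This gives $v(\emptyset)=T$. Then $\tau=\infty$ almost surely under $\PP_1$, a contradiction.

\paragraph{Part (b)}
Take
\[
g=\sqrt{T\log T},\qquad n=\lceil T\log T\rceil,\qquad \theta=\theta(u^*)+C_2\,g/T,\qquad p_j=K'(\theta\delta^j).
\]
Because $K(x)/x$ has positive derivative at $\theta(u^*)$, \eqref{riemann} shows that, for a large enough constant $C_2$,
\[
\sum_{j<n}\delta^j(1-\rho+\rho p_j)=\Big(1-\rho+\rho\frac{K(\theta)}\theta\Big)T+O(1)\ge v^*T+g+1 .
\]
So $v(h)\le v^*T+g$ implies $\QQ(\mathcal C)\ge1/T$.

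Under $\QQ$, $\log\Lambda$ is a sum of independent terms. The $j$th takes the values $0$, $-K(\theta\delta^j)$, and $\theta\delta^j-K(\theta\delta^j)$, so its range has length $\theta\delta^j$. By \eqref{riemann},
\[
\E_\QQ\log\Lambda=\rho T\Big(K(\theta)-\int_0^\theta\frac{K(x)}x\,dx\Big)+O(1)=cT+O(g).
\]
Put $\ell=\E_\QQ\log\Lambda+\theta g$. Hoeffding's inequality gives $\QQ(\log\Lambda>\ell)\le T^{-2}$. Therefore
\[
\PP(\mathcal C)\ge e^{-\ell}\,(T^{-1}-T^{-2})=e^{-cT-O(g)} .
\]
With $\PP=\PP_1(\cdot\mid h)$, \eqref{count} yields the bound on $\E_1\tau$. For large $T$, \eqref{initial} gives $v(\emptyset)\le v^*T+g$, so taking $\PP=\PP_0$ yields the bound on $\PP_0(\tau<\infty)$. None of the constants depends on the platform or the equilibrium. \qed

\subsection*{Proof of Theorem \ref{main}(c)}

\paragraph{The quota}
Let $B=\lceil\sqrt N\rceil$, and define $\lambda>0$ by
\[
e^{-\lambda}\frac{u^*}{1-u^*}=\frac p{1-p}.
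\]
For $\zeta\in\{0,1\}^B$ let $D(\zeta)=\sum_{j<B}\beta^j\zeta_j$. Draw the $\zeta_j$ independently from Bernoulli$(u^*)$, and draw an independent exponential variable $X$ with mean $1/\lambda$. The \emph{quota} $W$ is the smallest number in the range of $D$ that is at least $D(\zeta)-X$. It takes finitely many values, and
\begin{equation}\label{quota}
0\le W\le D(\zeta)\le B,\qquad \E W\ge u^*N(1-\beta^B)-1/\lambda .
\end{equation}

\begin{lemma}\label{sealed}
For every $j<B$, almost surely $\PP(\zeta_j=1\mid W,\zeta_0,\dots,\zeta_{j-1})\ge p$.
\end{lemma}

\begin{proof}
Let $x$ be in the range of $D$, and let $x^-$ be the next smaller value, or $-\infty$ if $x=0$. Then
\[
\PP(W=x\mid\zeta)=\one\{D(\zeta)\ge x\}\,e^{-\lambda D(\zeta)}\big(e^{\lambda x}-e^{\lambda x^-}\big).
\]
So, given $W=x$, the probability of $\zeta$ is proportional to $\PP(\zeta)e^{-\lambda D(\zeta)}\one\{D(\zeta)\ge x\}$. Changing $\zeta_j$ from $0$ to $1$ preserves the inequality $D(\zeta)\ge x$. It multiplies the remaining factors by $e^{-\lambda\beta^j}u^*/(1-u^*)\ge p/(1-p)$. Sum over the later coordinates.
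\end{proof}

\paragraph{The platform and the strategy}
Use an account platform that does not publish the balance and opens it at
\[
A^*=u^*N-\frac{1}{\lambda(1-\beta^B)}-1=u^*N-O(\sqrt N).
\]
The outlet may attach a private mark to its first report. The truthful type does not, and an unmarked account has no lotteries. For a marked account, a \emph{block} begins at the start of any term in which no block is running and the balance is at least $A^*$. The platform draws a fresh quota $W$, tells it only to the outlet, and adds $W-\E W$ to the balance. The block lasts for $B$ reports. The lottery lowers the balance by at most $B$, and each report in the block lowers it by at most one. So, whatever the outlet does, the balance stays at least $A^*-2B>1$ throughout the block.

The malicious outlet marks its first report and is truthful outside blocks. Within a block, after reports $o_0,\dots,o_{j-1}$, it computes
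\[
u_j=\PP(\zeta_j=1\mid W,\ \zeta_0=o_0,\dots,\zeta_{j-1}=o_{j-1}).
\]
It accuses a subversive for certain, and a praised regular incumbent with probability $(u_j-p)/(1-p)$. Lemma \ref{sealed} makes this possible. By construction, $(W,o)$ has the same law as $(W,\zeta)$.

\paragraph{Equilibrium}
Condition on the outlet's type, everything before the current block, and the mainstream verdicts, but not on the current quota. The reports in the block are then independent Bernoulli$(u^*)$. So, after any earlier reports in the block, a praised regular incumbent is accused with probability $(u^*-p)/(1-p)=\phi^*$. Outside blocks, and for a truthful outlet, that probability is zero. Public information is coarser, so the public probability is at most $\phi^*$. Every report sequence has positive probability under either type.

Next, the malicious outlet's balance is at most $A^*+1$ outside blocks. A report made outside a block starts from $A\le A^*\le N-1$ and leaves at most $A/\beta\le A^*+1$. If a block starts from $A\le A^*+1$, it ends at
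\[
\beta^{-B}\big(A+W-\E W-D(o)\big)\le\beta^{-B}(A-\E W)\le A,
\]
because \eqref{quota} gives $D(o)\ge W$ and $\E W\ge(A^*+1)(1-\beta^B)$. Blocks have a fixed number of reports, so the balance is bounded. The bound $V(A)$ in the proof of Lemma \ref{account} holds for marked and unmarked accounts alike, so marking is optimal. That lemma now gives an accountable equilibrium.

\paragraph{Survival}
By \eqref{chernoff} and $NI(u^*)=cT+O(1)$,
\[
\chi:=\PP(Z>A^*-2B)\le e^{-cT+O(\sqrt T)} .
\]
Democracy can end only after an overdraft. A truthful outlet ever overdraws with probability $\PP(Z>A^*)\le\chi$, which gives the bound for $\PP_0$.

The malicious outlet alternates between stretches of truthful reporting, possibly empty, and blocks. It cannot overdraw in a block. Each stretch starts from a balance of at least $A^*-2B$, so given the past it contains an overdraft with probability at most $\chi$. Each block takes at least one term. Hence
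\[
\E_1\tau\ge\sum_{m\ge1}(1-\chi)^m=\frac1\chi-1\ge e^{cT-O(\sqrt T)} .
\]
This completes the proof. \qed

\end{document}
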